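# Steady vortices for two different contrasts: A characterization of the disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kinetic energy of a planar ideal fluid whose vorticity equals $\alpha$ on a set of prescribed area and $\beta$ elsewhere. We ask whether one interface can be optimal, or merely stationary, for two different ratios $\alpha/\beta$. We prove that in a bounded convex domain this happens only if the domain is a disc. No boundary regularity is assumed, and neither the area nor the ratios are restricted. Thus, in every other convex domain, an optimal interface is never a level curve of the torsion function, and a maximizing set is never the complement of a minimizing one. For smooth domains in any dimension, other than balls, we obtain the first of these conclusions for all but countably many volumes. As an application we show that a conjecture of Mohammadi on the location of the maximizers fails in every noncircular convex planar domain at every contrast. We also give an explicit range of parameters in which it holds.

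*Keywords:* Rearrangement, Steady vortices, Overdetermined problem, Schwarz reflection, Moving planes

*MSC:* 35N25, 49Q10, 35R35, 76B47

## 1. Introduction

Optimal shapes for elliptic energies are rarely known explicitly, except in a ball. In a ball they are also insensitive to the parameters of the problem, because symmetry leaves them no freedom. This paper is concerned with the converse question: does such insensitivity force symmetry?

Let $\Omega\subset\mathbb R^N$ be a bounded domain which is smooth or convex. For a bounded function $f$, let $u_f$ be the solution of
$$-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$
and let $\phi=u_1$ be the torsion function. Given $\alpha>\beta>0$ and $0<A<|\Omega|$, denote by $\mathcal F$ the rearrangement class formed by the functions $f=\alpha\chi_D+\beta\chi_{D^c}$, where $|D|=A$ and $D^c=\Omega\setminus D$. With $\Psi(f)=\int_\Omega fu_f\,dx$, consider the problems
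$$\max_{f\in\mathcal F}\Psi(f),\qquad \min_{f\in\mathcal F}\Psi(f).\tag{1.2}$$

When $N=2$, the function $f$ is a vorticity, $u_f$ is its stream function, and $\Psi(f)$ is twice the kinetic energy. The solutions of (1.2) are steady flows. Their theory is due to Burton [2, 3] and Burton and McLeod [4]. Both problems are solvable, and the minimizer is unique. In a ball, the maximizing set is a concentric ball and the minimizing set is an outer shell, whatever $\alpha$ and $\beta$ are.

Mohammadi [1] studied the optimal sets in general domains, and two statements in the arXiv version of his paper suggest our question. The first identifies the optimal sets with superlevel and sublevel sets of $\phi$ when $\alpha-\beta$ is small. The second is a conjecture, based on computations, that every local maximizer is as far from the minimizer as a member of $\mathcal F$ can be. For $A=|\Omega|/2$ this means that the two optimal sets are complementary. As we shall see, each statement requires a single interface to be stationary for two ratios of the vorticities. That leads to the overdetermined condition
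$$\phi\ \text{ and }\ u_{\chi_D}\ \text{ are both constant on }\partial D.\tag{1.3}$$
Physically, (1.3) describes a steady vortex patch which stays steady when a uniform vorticity is added to the flow.

The closest earlier results known to us are the following. Liu and Emamizadeh [5] proved that $\Omega$ must be a ball if an optimal set, or its complement, is already known to be a ball. Cavallina [6, Theorem IV] proved that only concentric balls solve the two-phase Serrin problem for two different conductivities. There a Neumann condition on $\partial\Omega$ is part of the hypothesis, and the proof reduces to Serrin's theorem [7]. In the whole plane, a steady patch of one sign is radial by the theorems of Fraenkel [8] and of Gómez-Serrano, Park, Shi and Yao [9]. Inside a container, steadiness alone gives no rigidity, since (1.2) is solvable in every domain. Another rigidity property of the level curves of $\phi$ was recently established by Li, Wei, Xu and Zhan [10]. None of these results applies to (1.3), which prescribes neither the shape of $D$ nor any Neumann data.

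Our main result, Theorem 3.1, states that if $\Omega$ is a bounded convex planar domain and (1.3) holds, then $\Omega$ and $D$ are concentric discs. The obstacle to the method of moving planes is that it produces contact points on $\partial\Omega$, while the extra condition lives on $\partial D$. We carry the condition to $\partial\Omega$ by analytic continuation. The tool is the classical Schwarz reflection in $\partial D$ [11], whose link with obstacle problems is well known [12]. The outcome is a pair of nonlocal conditions along segments normal to $\partial\Omega$. Moving planes can use them unless two of the segments cross, and a geometric argument shows that there are enough directions in which no crossing interferes.

Section 4 contains a weaker result for general domains in all dimensions. Section 5 deals with the conjecture of [1].

## 2. Preliminaries

We use standard facts on (1.1) from [13]. We have $u_f\in C(\overline\Omega)\cap C^1(\Omega)$, and uniformly bounded data give a precompact family of solutions in $C(\overline\Omega)$. If $\inf f>0$, then $u_f$ is positive, has no local minimum in $\Omega$, and its level sets have measure zero.

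**Definition 2.1.** Let $k>0$. A set $D\subset\Omega$ with $0<|D|<|\Omega|$ is *$k$-stationary* if, for some constant $\mu$ and up to a null set,
$$D=\{\phi+(k-1)u_{\chi_D}>\mu\}.$$

The function in braces is $u_f$ for $f=k\chi_D+\chi_{D^c}$. The $1$-stationary sets are the superlevel sets of $\phi$. The values $k>1$ and $k<1$ correspond to the two problems in (1.2), by the following form of Burton's optimality conditions [3].

**Lemma 2.1.** *Let $f=\alpha\chi_D+\beta\chi_{D^c}\in\mathcal F$. If $f$ is a local maximizer of $\Psi$ on $\mathcal F$ in the $L^2$ topology, then $D$ is $(\alpha/\beta)$-stationary. If $f$ is the minimizer, then $D^c$ is $(\beta/\alpha)$-stationary.*

*Proof.* Exchanging sets $E\subset D$ and $E'\subset D^c$ of the same small measure changes $\Psi$ by
$$2(\alpha-\beta)\Big(\int_{E'}u_f-\int_Eu_f\Big)+o(|E|).$$
Hence $\operatorname{ess\,inf}_Du_f\ge\operatorname{ess\,sup}_{D^c}u_f$ for a local maximizer. For the minimizer the same holds with $D$ and $D^c$ interchanged. The level sets of $u_f$ are null, and the lemma follows. ∎

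**Lemma 2.2.** *A set which is stationary for two different values of $k$ agrees, up to a null set, with an open set $D\Subset\Omega$ satisfying (1.3).*

*Proof.* Definition 2.1 gives two open superlevel sets which agree almost everywhere, and so have the same closure. Each is the interior of its closure, because the defining functions have no local minima. Thus they are the same set $D$. Since $|D|<|\Omega|$, the levels are positive and $D\Subset\Omega$. Two independent linear combinations of $\phi$ and $u_{\chi_D}$ are constant on $\partial D$, which is (1.3). ∎

In the rest of this section $\Omega\subset\mathbb R^2$ is convex. By the theorem of Makar-Limanov [14], $\sqrt\phi$ is concave. Hence for $0<t<\max\phi$ the set $\{\phi>t\}$ is convex, and its boundary is an analytic curve on which $\nabla\phi\ne0$. We set
$$a(y)=y+2\nabla\phi(y).$$

**Lemma 2.3.** *The map $a$ sends $\Omega$ into $\Omega$, and $\phi(a(y))>\phi(y)$ unless $a(y)=y$.*

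*Proof.* Suppose $\nabla\phi(y)\ne0$ and put $G=\{\phi>\phi(y)\}$. Let $n$ be the inner unit normal to $\partial G$ at $y$. Let $y'=y+Ln$ be the other end of the normal chord, and $n'$ the inner unit normal there. The affine functions $d(x)=(x-y)\cdot n$ and $d'(x)=(x-y')\cdot n'$ are positive in $G$. Evaluating $d'$ at the midpoint of the chord shows that $j=-n\cdot n'>0$. The function
$$H=\frac{d\,d'}{2j}-\phi+\phi(y)$$
is harmonic in $G$. On $\partial G$ it is nonnegative and not identically zero, and $H(y)=0$. Since $d'(y)=jL$, Hopf's lemma gives $L/2-|\nabla\phi(y)|>0$. Thus $a(y)$ lies on the open chord, which is contained in $G$. ∎

Let $\xi$ be a unit vector, and let $T=\{x\cdot\xi=\lambda\}$ be a line meeting $\Omega$. Write $x^*$ for the mirror image of $x$ in $T$, and put $\Sigma=\{x\in\Omega:x\cdot\xi>\lambda\}$. We say that the cap $\Sigma$ *folds* if $\Sigma^*\subset\Omega$.

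**Lemma 2.4.** *If $\Sigma$ folds, then $\phi(x^*)\ge\phi(x)$ in $\Sigma$. If moreover $\Omega$ is not symmetric in $T$, the inequality is strict and $\nabla\phi\cdot\xi<0$ on $T\cap\Omega$.*

*Proof.* The function $\phi(x^*)-\phi(x)$ is harmonic in $\Sigma$, nonnegative on $\partial\Sigma$, and zero on $T$. It vanishes identically only if $\Omega$ is symmetric in $T$. Apply the maximum principle and Hopf's lemma. ∎

We shall also use Blaschke's rolling theorem [15]. If a closed convex $C^2$ curve has curvature at most $1/\rho$, then it encloses every disc of radius $\rho$ that is tangent to it from the inner side.

## 3. Convex Planar Domains

We can now state the main result.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded convex domain, and let $D\Subset\Omega$ be a nonempty open set satisfying (1.3). Then $\Omega$ and $D$ are concentric discs. In particular, if $\Omega$ is not a disc, no set is $k$-stationary for two different values of $k$.*

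We assume the hypotheses of the theorem until its proof is complete. Let $t$ be the value of $\phi$ on $\partial D$. Then $\phi>t$ in $D$, so $D$ is open and relatively closed in the connected set $\{\phi>t\}$. Therefore $D=\{\phi>t\}$. Put
$$R=\Omega\setminus\overline D,\qquad v=u_{\chi_D},\qquad w=\phi-v=u_{\chi_R}.$$
The ring $R$ is connected. The function $w$ is harmonic in $D$ and constant on $\partial D$, so for some $c>0$
$$w=c,\quad\nabla w=0\quad\text{on }\overline D.\tag{3.1}$$

### 3.1. Reflection in the Interface

Identify $\mathbb R^2$ with $\mathbb C$, so that $\nabla=2\partial_{\bar z}$. There is a holomorphic function $F$ in $\Omega$ with $4\phi=2\operatorname{Re}F-|z|^2$, and then $a=\overline{F'}$. By Lemma 2.3, $F'$ is bounded, so $F$ is continuous on $\overline\Omega$. Define
$$U(z,y)=\tfrac14\big(F(z)+\overline{F(y)}-z\bar y\big).$$
Then
$$U(z,z)=\phi(z),\qquad 2\operatorname{Re}U(z,y)=\phi(z)+\phi(y)+\tfrac14|z-y|^2.\tag{3.2}$$
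Finally, set
$$\sigma(z)=z+2\nabla w(z).$$
In $R$ we have $\partial_z\sigma=1+\Delta w=0$. Thus $\sigma$ is antiholomorphic in $R$, and by (3.1) it fixes $\partial D$ pointwise. It is the Schwarz reflection in $\partial D$.

**Lemma 3.2.** *In $R$ we have $w<c$ and $|\nabla w|\le\sqrt{2c}$. There is $m>0$ such that $\sigma(R)\subset\{y\in\Omega:\phi(y)\ge m\}$, and*
$$U(z,\sigma(z))=t\qquad\text{for all }z\in R.\tag{3.3}$$

*Proof.* *Step 1.* Put $M=\max w$ and $L=\sqrt{2M}$. Since $w=\phi-v<t$ on $\overline R$, (3.1) gives $M<t$.

Let $d$ be the distance to a supporting line of $\Omega$. Comparing $w$ with $Ld-d^2/2$ in $\Omega\cap\{d<L\}$, we obtain $w\le Ld$ there, and hence in all of $\Omega$. Thus $0\le w\le L\operatorname{dist}(\cdot,\partial\Omega)$.

The function $w(x+h)-w(x)$ is harmonic in $R\cap(R-h)$. On the boundary of this set, one of the points $x$, $x+h$ lies on $\partial\Omega$ or on $\partial D$. In the first case $|w(x+h)-w(x)|\le L|h|$ by the bound just proved. In the second case the same holds for small $h$, by (3.1). The maximum principle now gives $|\nabla w|\le L$ in $R$.

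*Step 2.* In $R$ we have $\Delta|\nabla w|^2=2|D^2w|^2\ge(\Delta w)^2=1$. So $\phi+|\nabla w|^2$ is subharmonic there, and
$$\phi+|\nabla w|^2\le\max\{t,2M\}=:2t-m,\qquad m>0.\tag{3.4}$$

The function $U(z,\sigma(z))$ is holomorphic wherever $\sigma(z)\in\Omega$. It equals $t$ on the analytic curve $\partial D$, and therefore at all points of $R$ near $\partial D$. Let $R'$ be the set of points of $R$ in a neighbourhood of which $\sigma(z)\in\Omega$ and (3.3) holds. This set is open and nonempty. By (3.2), on $R'$ we have
$$\phi(z)+\phi(\sigma(z))+|\nabla w(z)|^2=2t.\tag{3.5}$$
Hence $\phi\circ\sigma\ge m$ on $R'$, by (3.4). It follows that $\sigma$ maps each limit point of $R'$ in $R$ into $\Omega$. By the identity theorem such a point belongs to $R'$. So $R'=R$.

*Step 3.* If $\nabla w(z)=0$ at some $z\in R$, then $\sigma(z)=z$, and (3.5) gives $\phi(z)=t$. This is impossible. Thus $w$ does not attain its maximum in $R$. Consequently $M=c$, and $w<c$ in $R$. ∎

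The next lemma carries (3.3) to $\partial\Omega$. There $\nu$ denotes the outer unit normal, $\tau=i\nu$ the unit tangent, and $\kappa\ge0$ the curvature. A dot denotes differentiation with respect to arc length in the direction $\tau$.

**Lemma 3.3.** *The curve $\partial\Omega$ is of class $C^2$, and $\sigma$ is $C^1$ up to $\partial\Omega$. On $\partial\Omega$ we have $\sigma=z-\ell\nu\in\Omega$, where $\ell=2|\nabla w|>0$. For every $z\in\partial\Omega$ the following hold.*

*(i) The function $\psi_z(r)=\phi(z-r\nu)+r^2/4$ is strictly increasing as long as $z-r\nu\in\Omega$, and $\psi_z(\ell(z))=2t$.*

*(ii) $\displaystyle\int_0^{\ell(z)}\nabla\phi(z-r\nu)\cdot\tau\,dr=0$.*

*(iii) $\dot\sigma(z)$ is a positive multiple of $i\big(z-a(\sigma(z))\big)$, and $\kappa(z)\ell(z)<1$.*

*(iv) $\ell(z)<\sqrt2\,\rho$, where $\rho=1/\max\kappa$.*

*Proof.* *Step 1.* The function $S=\bar\sigma$ is holomorphic in $R$, and $S'=4w_{zz}$. Differentiating (3.3), we get
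$$\big(z-a(\sigma(z))\big)\,S'(z)=\overline{a(z)-\sigma(z)}.\tag{3.6}$$
By Lemmas 2.3 and 3.2, the right side is bounded and $a(\sigma(z))$ stays in the compact set $\{\phi\ge m\}$. So $S'$ is bounded near $\partial\Omega$. As $\Delta w=-1$, the function $w$ is $C^{1,1}$ up to $\partial\Omega$, and (3.3) and (3.5) extend to $\partial\Omega$.

By (3.5), $\nabla w\ne0$ on $\partial\Omega$, since otherwise $\sigma(z)=z$ and $t=0$. The implicit function theorem, applied to an extension of $w$, shows that $\partial\Omega$ is $C^{1,1}$. Then $\phi\in C^{1,\gamma}(\overline\Omega)$ for $0<\gamma<1$ [13, Theorem 8.34]. By (3.6), $S'$ is Hölder continuous up to $\partial\Omega$. Hence $w$ is $C^{2,\gamma}$ up to $\partial\Omega$, and $\partial\Omega$ is $C^{2,\gamma}$.

*Step 2.* For $y=z-r\nu\in\Omega$ we have
$$\frac{d}{dr}U(z,z-r\nu)=\tfrac14\big(z-a(y)\big)\bar\nu .$$
The real part is $\frac14(z-a(y))\cdot\nu$, which is positive because $a(y)\in\Omega$. The imaginary part is $-\frac12\nabla\phi(y)\cdot\tau$. Since $U(z,z)=0$ and $U(z,\sigma(z))=t$, assertions (i) and (ii) follow, using (3.2).

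*Step 3.* On $\partial\Omega$ we have $a-\sigma=2\nabla v=-2|\nabla v|\nu$, and $|\nabla v|>0$ by Hopf's lemma. Put $b=a(\sigma(z))\in\Omega$. From (3.6),
$$\dot\sigma=\overline{S'\tau}=\frac{2|\nabla v|}{|z-b|^2}\,i(z-b).$$
On the other hand,
$$\dot\sigma=(1-\kappa\ell)\tau-\dot\ell\,\nu.\tag{3.7}$$
So $1-\kappa\ell$ is a positive multiple of $(z-b)\cdot\nu>0$. This proves (iii).

*Step 4.* Choose $z_0\in\partial\Omega$ with $\kappa(z_0)=1/\rho$. By Blaschke's theorem, the disc $B$ of radius $\rho$ centred at $x_0=z_0-\rho\nu(z_0)$ lies in $\Omega$.

Suppose $\rho^2\le4c$. Then $g=(\rho^2-|x-x_0|^2)/4\le c$ in $B$. The set $\{x\in B:w<g\}$ is therefore contained in $R$, where $w-g$ is harmonic. By the maximum principle this set is empty. Comparing normal derivatives at $z_0$ gives $\ell(z_0)\ge\rho$, contrary to (iii). Hence $\rho>2\sqrt c$. Since $\ell\le2\sqrt{2c}$ by Lemma 3.2, (iv) follows. ∎

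### 3.2. Crossing Normals

For $z\in\partial\Omega$, let $B_z(r)$ be the open disc of radius $r$ centred at $z-r\nu(z)$.

**Definition 3.1.** Two distinct points $p,q\in\partial\Omega$ *cross* if $B_p(r)=B_q(r)$ for some $0<r\le\ell(p)$.

In that case the common centre lies in $\Omega$ and $\psi_q(r)=\psi_p(r)\le2t$. By Lemma 3.3(i) we also have $r\le\ell(q)$, so the definition is symmetric. It says that the segments $[p,\sigma(p)]$ and $[q,\sigma(q)]$ meet at equal distances from $p$ and $q$. Note that
$$p-q=r\big(\nu(p)-\nu(q)\big).$$
Since $\kappa\ell<1$ on the compact curve $\partial\Omega$, this identity shows that $|p-q|$ has a positive lower bound over all crossing pairs. In particular the set of crossing pairs is compact.

**Remark 3.1.** In the strip $\{|x_2|<1\}$, the set $D=\{|x_2|<h\}$ satisfies (1.3), with $\ell=2(1-h)$. Opposite boundary points cross when $h\le1/2$. So crossings cannot be excluded by local considerations alone.

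A closed arc $\Gamma\subset\partial\Omega$ whose endpoints cross will be called a *crossing arc*. We write $B_\Gamma$ for the disc in Definition 3.1, and $\omega(\Gamma)=\int_\Gamma\kappa\,ds\in(0,2\pi)$.

Complete $\Gamma$ by the arc of $\partial B_\Gamma$ which carries the remaining normal directions. This gives a closed $C^1$ curve whose normal turns monotonically through $2\pi$. It therefore bounds a convex domain, which we denote by $K_\Gamma$. We call $\Gamma$ *reduced* if for every interior point $z$ of $\Gamma$ there is $r>\ell(z)$ with $B_z(r)\subset K_\Gamma$.

The next proof is an argument with maximal inscribed discs, of a kind familiar from the four-vertex theorem. It uses the following elementary fact, in which $K$ is $\Omega$ or some $K_\Gamma$. Suppose $B_z(r)$ is the largest disc in $K$ tangent at $z$, and the curvature of $\partial K$ near $z$ is bounded by a constant less than $1/r$. Then $B_z(r)$ touches $\partial K$ at a second point. Indeed, slightly larger discs contain points of $\partial K$, and the curvature bound keeps these points away from $z$.

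**Lemma 3.4.** *Let $\Gamma_1$ be a crossing arc. Then*

*(i) $\Gamma_1$ contains a reduced arc;*

*(ii) there is a reduced arc $\Gamma\subset\partial\Omega$ with $K_\Gamma\subset\Omega$.*

*Proof.* Put $K=K_{\Gamma_1}$ in case (i) and $K=\Omega$ in case (ii). Call a crossing arc $\Gamma$ admissible if $B_\Gamma\subset K$ and, in case (i), also $\Gamma\subset\Gamma_1$.

Admissible arcs exist. If $B_{\Gamma_1}\subset K$, then $\Gamma_1$ is one. Otherwise let $p$ be an endpoint of $\Gamma_1$. The largest disc $B_p(r)\subset K$ is smaller than $B_{\Gamma_1}$, so $r<\ell(p)$ and the disc touches $\partial K$ at a second point. This point lies in the open disc $B_{\Gamma_1}$, so in case (i) it belongs to $\Gamma_1$. Together with $p$ it bounds an admissible arc.

By compactness there is a shortest admissible arc $\Gamma$. Since $\partial K_\Gamma\subset\overline K$, we have $K_\Gamma\subset K$. Every supporting half-plane of $K_\Gamma$ supports $K$ or $B_\Gamma$, so $B_\Gamma\subset K_\Gamma$.

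Let $z$ be an interior point of $\Gamma$, and suppose that the largest disc $B_z(r)\subset K_\Gamma$ has $r\le\ell(z)$. Then it touches $\partial K_\Gamma$ at a point $z'\ne z$. If $z'\in\Gamma$, then $z$ and $z'$ bound a shorter admissible arc. If $z'\notin\Gamma$, then $z'$ lies on the circular part of $\partial K_\Gamma$, and so $B_z(r)\subset B_\Gamma$. In that case $B_\Gamma$ touches $\partial K_\Gamma$ at $z$, so $z$ and an endpoint of $\Gamma$ bound a shorter admissible arc. Both cases are impossible, and $\Gamma$ is reduced. ∎

**Lemma 3.5.** *Every crossing arc satisfies $\omega(\Gamma)>\pi/2$.*

*Proof.* Suppose not. By Lemma 3.4(i) there is a reduced arc $\Gamma$ with $\omega(\Gamma)=2\theta$ and $0<\theta\le\pi/4$. Let it run counterclockwise from $p$ to $q$. Place the origin at the centre of $B_\Gamma$, and let $r$ be the radius. For some unit vector $n$,
$$p=r\nu_p,\quad q=r\nu_q,\qquad \nu_p=e^{-i\theta}n,\quad\nu_q=e^{i\theta}n .$$
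We shall show that $b=a(0)$ violates Lemma 2.3.

*Step 1.* By continuity, $B_z(\ell(z))\subset K_\Gamma$ for all $z\in\Gamma$. If $\ell(p)>r$, the disc $B_p(\ell(p))$ would contain $q$. Hence $\ell(p)=r$ and $\sigma(p)=0$.

The discs $B_z(\ell(z))$ lie on the inner side of the tangent at $q$. Therefore
$$(q-\sigma(z))\cdot\nu_q-\ell(z)\ge0\qquad\text{for }z\in\Gamma,$$
with equality at $z=p$. We differentiate at $p$ and use $\dot\ell=-\dot\sigma\cdot\nu$, which follows from (3.7). This gives $\dot\sigma(p)\cdot(\nu_q-\nu_p)\le0$.

Now $\nu_q-\nu_p=2i\,n\sin\theta$, and $\dot\sigma(p)$ is a positive multiple of $i(p-b)$. Hence $(p-b)\cdot n\le0$, that is,
$$b\cdot n\ge r\cos\theta.$$
As $b\in\Omega$, we also have $b\cdot\nu_p<r$ and $b\cdot\nu_q<r$. So $b$ lies in the triangle with vertices $p$, $q$ and $rn/\cos\theta$. Write $b=2\lambda\xi$ with $\lambda>0$ and $|\xi|=1$. The angle $\eta$ between $\xi$ and $n$ then satisfies
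$$0\le\eta\le\theta,\qquad 2\lambda\cos\eta\ge r\cos\theta.\tag{3.8}$$
Let $T=\{x\cdot\xi=\lambda\}$, so that $b^*=0$.

*Step 2.* Let $\Omega_0$ be the convex set formed by the centres of the open discs of radius $\rho$ contained in $\Omega$. By Blaschke's theorem, $\Omega$ is the union of these discs. Since $B_p(\rho)\subset\Omega$ does not contain $q$, we have $\rho\le r$. Put $\delta=r-\rho$. Lemma 3.3(iv) gives $r<\frac32\rho$, so by (3.8)
$$0\le\delta<\frac r3<\frac{r}{2\sqrt2}\le\lambda.\tag{3.9}$$

We claim that
$$x\in\Omega_0,\quad x\cdot\xi>\lambda\quad\Longrightarrow\quad x^*\in\Omega_0.\tag{3.10}$$
The set $\Omega_0$ contains the segment $I=[\delta\nu_p,\delta\nu_q]$, and it lies in the wedge
$$V=\{x:\ x\cdot\nu_p\le\delta,\ x\cdot\nu_q\le\delta\}.$$
The vector $\xi$ is a nonnegative combination of $n$ and one of $\nu_p$, $\nu_q$, say $\nu_p$. If $x\in V$ and $x\cdot n\le\delta\cos\theta$, it follows that $x\cdot\xi\le\delta\nu_p\cdot\xi<\lambda$. So a point $x$ as in (3.10) lies in the triangle with base $I$ and apex $\delta n/\cos\theta$. Put
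$$\mu(x)=\frac{x\cdot n-\delta\cos\theta}{\cos\eta}\ge0.$$
Both $\xi\cdot\nu_p$ and $\xi\cdot\nu_q$ are at least $\cos2\theta\ge0$. Hence $x-\mu(x)\xi$ lies in $V$, and by the choice of $\mu(x)$ it lies on $I$.

Since $\Omega_0$ is convex and $x^*=x-2(x\cdot\xi-\lambda)\xi$, claim (3.10) will follow from
$$2(x\cdot\xi-\lambda)\le\mu(x).$$
This inequality is affine in $x$, so it suffices to check it at the vertices of the triangle. At the ends of $I$ it follows from (3.9). At the apex, after multiplication by $\cos\theta\cos\eta$, it reads
$$2\delta\cos^2\eta-2\lambda\cos\eta\cos\theta\le\delta\sin^2\theta.$$
By (3.8) and (3.9), the left side is at most $\delta(2-3\cos^2\theta)$. This is at most $\delta\sin^2\theta$, because $\cos^2\theta\ge\frac12$. The claim is proved.

*Step 3.* Let $y$ belong to the cap $\Sigma$ cut off by $T$. Choose $x\in\Omega_0$ with $|y-x|<\rho$. If $x\cdot\xi\le\lambda$, then $|y^*-x|\le|y-x|<\rho$. If $x\cdot\xi>\lambda$, then $|y^*-x^*|<\rho$, and $x^*\in\Omega_0$ by (3.10). In both cases $y^*\in\Omega$, so $\Sigma$ folds.

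Lemma 2.4 now gives $\phi(0)\ge\phi(b)$. Since $b=a(0)\ne0$, this contradicts Lemma 2.3. ∎

### 3.3. Symmetry

*Proof of Theorem 3.1.* *Step 1.* We first find an open arc $J$ of directions such that, for $\xi\in J$,
$$\text{no point }p\in\partial\Omega\text{ with }\nu(p)\cdot\xi>1/\sqrt2\text{ crosses another point.}\tag{3.11}$$
If there are no crossing pairs, any arc will do. Otherwise take $\Gamma$ from Lemma 3.4(ii). For an interior point $z$ of $\Gamma$, some disc $B_z(r)$ with $r>\ell(z)$ lies in $\Omega$, so $z$ crosses no other point. By Lemma 3.5, the normals along $\Gamma$ cover an angle greater than $\pi/2$. Hence (3.11) holds for all $\xi$ close to the bisector of this angle.

*Step 2.* Fix $\xi\in J$, and move the line $T=\{x\cdot\xi=\lambda\}$ into $\Omega$ by decreasing $\lambda$. As in the method of Alexandrov and Serrin [7], we reach a position where the cap $\Sigma$ folds and one of the following occurs:

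(a) $T$ is orthogonal to $\partial\Omega$ at some point $z$;

(b) there is $p\in\partial\Omega$ with $p\cdot\xi>\lambda$ and $q=p^*\in\partial\Omega$, and $\nu(q)$ is the mirror image of $\nu(p)$.

Assume that $\Omega$ is not symmetric in $T$.

In case (a), the segment $(z,\sigma(z)]$ lies in $T\cap\Omega$ and $\tau(z)=\pm\xi$. By Lemma 2.4, the integrand in Lemma 3.3(ii) has a strict sign. This is a contradiction.

In case (b), consider $w(x^*)-w(x)$ in $\Sigma$. It is nonnegative on $\partial\Sigma$. Where it is negative we have $w(x^*)<c$, so $x^*\in R$, and the function is superharmonic there. Hence it is nonnegative in $\Sigma$. Taking normal derivatives at $p$ gives $\ell(p)\le\ell(q)$.

If $\sigma(p)\in\Sigma$, then Lemmas 2.4 and 3.3(i) yield
$$2t=\psi_p(\ell(p))<\psi_q(\ell(p))\le\psi_q(\ell(q))=2t,$$
which is absurd. So the segment $[p,\sigma(p)]$ reaches $T$. It follows that $\nu(p)\cdot\xi>0$ and that $p$ crosses $q$. Applying Lemma 3.5 to both arcs with endpoints $p$ and $q$, we get
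$$0>\nu(p)\cdot\nu(q)=1-2(\nu(p)\cdot\xi)^2 .$$
This contradicts (3.11).

*Step 3.* Thus $\Omega$ has an axis of symmetry orthogonal to each $\xi\in J$. All these axes pass through the centroid. The reflections in them generate all rotations about the centroid, so $\Omega$ is a disc. Then $D=\{\phi>t\}$ is a concentric disc. The last assertion of the theorem follows from Lemma 2.2. ∎

**Corollary 3.6.** *Let $\Omega$ be a bounded convex planar domain other than a disc. For all admissible values of the parameters:*

*(i) no locally maximizing set is a superlevel set of $\phi$, and no minimizing set is a sublevel set of $\phi$;*

*(ii) no set is locally maximizing, or minimizing, for two different ratios $\alpha/\beta$;*

*(iii) no locally maximizing set is the complement of a minimizing set, even if different parameters are used in the two problems.*

*Proof.* In each case Lemma 2.1 would give a set which is stationary for two values of $k$. ∎

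The theorem also applies to flows with several vorticity levels of arbitrary signs. Take a nonempty finite family of disjoint $C^1$ Jordan curves in $\Omega$. Let $f$ be constant on each component of their complement, with a nonzero jump across each curve. The flow with vorticity $f$ is steady when $u_f$ is constant on each of the curves.

**Corollary 3.7.** *Let $\Omega$ be a bounded convex planar domain, and let $f$ be as above. If $f$ and $f+C$ are both steady for some constant $C\ne0$, then $\Omega$ is a disc and the curves are circles concentric with it.*

*Proof.* Since $u_{f+C}-u_f=C\phi$, each curve bounds a superlevel set of $\phi$. Let $D$ be the smallest of these sets. Let $\Omega'$ be the next one, or $\Omega$ if there is only one curve. In the convex domain $\Omega'$ the function $f$ takes two distinct values, and $\phi$ and $u_f$ are constant on $\partial\Omega'$ and on $\partial D$. So (1.3) holds for the pair $(\Omega',D)$, and $\Omega'$ is a disc. Hence $\phi$ is a radial quadratic polynomial in $\Omega'$, and by analyticity in all of $\Omega$. ∎

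## 4. General Domains

Without convexity, or in higher dimensions, the reflection argument is not available. We can still treat all but countably many volumes, by a reduction to Serrin's theorem.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded smooth domain which is not a ball. Then there are at most countably many $t\in(0,\max\phi)$ for which $D_t=\{\phi>t\}$ is $k$-stationary for some $k\ne1$.*

*Proof.* Let $\mathcal E$ be the set of these levels, and put $w_t=u_{\chi_{\{\phi<t\}}}$. For $t\in\mathcal E$ the set $D_t$ satisfies (1.3). As in (3.1), $w_t$ is then constant on $\overline{D_t}$.

Suppose that $\mathcal E$ is uncountable. A real-analytic function has only finitely many critical values on each compact set [16]. So there are a regular value $t\in\mathcal E$ and levels $t_j\in\mathcal E$ with $t_j<t$ and $t_j\to t$. The functions $(w_t-w_{t_j})/(t-t_j)$ are constant on $D_t$. By the coarea formula they converge there to the single layer potential
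$$h(x)=\int_{\partial D_t}\frac{G(x,y)}{|\nabla\phi(y)|}\,dS(y),$$
where $G$ is the Green function of $\Omega$. Hence $h$ is constant on $\overline{D_t}$.

Both $h$ and $v=u_{\chi_{D_t}}$ are harmonic in $\Omega\setminus\overline{D_t}$, vanish on $\partial\Omega$, and equal positive constants on $\partial D_t$. Thus $h=Cv$ outside $D_t$ for some $C>0$. On $\partial D_t$ we have $\nabla v=\nabla\phi$, so the jump relation for $h$ gives $1/|\nabla\phi|=C|\nabla\phi|$. Therefore $|\nabla\phi|$ is constant on $\partial D_t$.

Serrin's theorem [7] states that a bounded $C^2$ domain whose torsion function has constant normal derivative is a ball. We apply it to a component of $D_t$. It follows that $\phi$ is a radial quadratic polynomial there, and hence in $\Omega$. So $\Omega$ is a ball, a contradiction. ∎

**Remark 4.1.** Theorems 3.1 and 3.2 in the arXiv version of [1] identify the optimal sets with superlevel and sublevel sets of $\phi$ for small $\alpha-\beta$. Corollary 3.6 and Theorem 4.1 show that in general this holds only in the limit $\alpha-\beta\to0$. In Step 3 of the proof given there, the loss in $\int_D\phi$ caused by displacing the boundary is treated as being of first order. At fixed volume it is of second order.

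## 5. Location of the Maximizers

Let $\hat f=\alpha\chi_{\hat D}+\beta\chi_{\hat D^c}$ be the minimizer. For $f=\alpha\chi_D+\beta\chi_{D^c}\in\mathcal F$ we have
$$\|f-\hat f\|_{L^2}^2=2(\alpha-\beta)^2\big(A-|D\cap\hat D|\big).$$
So $f$ is farthest from $\hat f$ in $\mathcal F$ exactly when, up to null sets,
$$D\subset\hat D^c\qquad\text{or}\qquad\hat D^c\subset D.\tag{5.1}$$
The conjecture of [1] is that every local maximizer satisfies (5.1).

**Theorem 5.1.** *Let $\Omega$ be a bounded convex planar domain other than a disc, and let $\alpha>\beta>0$. There is $\varepsilon>0$ such that no local maximizer satisfies (5.1) when $\big|A-\tfrac12|\Omega|\big|<\varepsilon$.*

*Proof.* *Step 1.* Fix $k>0$, and let $D_j$ be $k$-stationary sets with $|D_j|\to|\Omega|/2$. Along a subsequence, $\chi_{D_j}$ converges weakly to some $g$ with $0\le g\le1$, and the levels $\mu_j$ of Definition 2.1 converge to some $\mu$. The defining functions converge uniformly to $u=u_{1+(k-1)g}$. Since $1+(k-1)g\ge\min\{1,k\}$, the set $\{u=\mu\}$ is null. Hence $\chi_{D_j}\to\chi_{\{u>\mu\}}$ almost everywhere, and the limit set is $k$-stationary.

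*Step 2.* If the theorem is false, there are areas $A_j\to|\Omega|/2$, with locally maximizing sets $D_j$ and minimizing sets $\hat D_j$, for which (5.1) holds. The symmetric difference of $D_j$ and $\hat D_j^c$ then has measure $\big|2A_j-|\Omega|\big|\to0$. By Lemma 2.1 and Step 1, the two sequences have a common subsequential limit which is both $(\alpha/\beta)$-stationary and $(\beta/\alpha)$-stationary. This contradicts Theorem 3.1. ∎

The next theorem holds in every dimension and does not need convexity. Define $t_+$ and $t_-$ by
$$|\{\phi>t_+\}|=A=|\{\phi<t_-\}|.$$

**Theorem 5.2.** *If $|\log(t_+/t_-)|\ge2\log(\alpha/\beta)$, then every local maximizer satisfies (5.1).*

*Proof.* Put $k=\alpha/\beta$. For $f\in\mathcal F$ we have $\beta\phi\le u_f\le\alpha\phi$. If $\{u_f>\mu\}$ and $\{\phi>t\}$ have the same measure, lying in $(0,|\Omega|)$, then $\beta t\le\mu\le\alpha t$. Therefore
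$$\{\phi>kt\}\subset\{u_f>\mu\}\subset\{\phi>t/k\}.$$
By Lemma 2.1, this applies to $D$ with $t=t_+$ and to $\hat D^c$ with $t=t_-$. If $t_+\ge k^2t_-$ we obtain $D\subset\hat D^c$. If $t_-\ge k^2t_+$ we obtain $\hat D^c\subset D$. ∎

For fixed $A\ne|\Omega|/2$, the hypothesis holds when $\alpha/\beta$ is close to $1$. For fixed $\alpha/\beta$, it holds when $A$ is close to $0$ or to $|\Omega|$.

**Example 1.** In a disc the maximizer satisfies (5.1) for all values of the parameters. By Theorem 5.1, this property at the single area $A=|\Omega|/2$ and a single contrast characterizes the disc among bounded convex planar domains.

**Example 2.** In an ellipse $\phi$ is quadratic, and $t_+/t_-=(|\Omega|-A)/A$. Take $\alpha=2$ and $\beta=1$, as in most of the computations of [1]. The conjecture then holds for $A\le|\Omega|/5$ and for $A\ge4|\Omega|/5$. Unless the ellipse is a circle, it fails on an interval of areas around $|\Omega|/2$.

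## 6. Conclusions

Among bounded convex planar domains, only the disc contains a vortex patch that is steady for two different contrasts. In all other such domains the optimal interfaces change with the contrast, differ from the level curves of the torsion function, and are never shared by a maximizer and a complementary minimizer. The conjecture of [1] is true in the range given by Theorem 5.2. In noncircular convex planar domains it is false near half the area.

We have not proved Theorem 3.1 without convexity or for $N\ge3$. In those cases we have only Theorem 4.1. It would be interesting to know whether the exceptional set of levels in that theorem is always empty.
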